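\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\E}{\mathrm{E}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\Cov}{\mathrm{Cov}}
\newcommand{\cut}{\mathrm{cut}}
\newcommand{\hcut}{\widehat{\mathrm{cut}}}
\newcommand{\tcut}{\widetilde{\mathrm{cut}}}
\newcommand{\mcG}{\mathcal{G}}
\newcommand{\mcC}{\mathcal{C}}
\newcommand{\mcP}{\mathcal{P}}
\newcommand{\eps}{\varepsilon}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}[theorem]{Remark}

\title{\bf The Sample Complexity of Graph Clustering\\ in Laplacian Graphical Models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

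\begin{abstract}
We study how many observations are needed to cluster the $p$ variables of a Gaussian graphical model whose precision matrix is the Laplacian of an unknown graph. The graph may be dense and ill conditioned, and no eigengap or block model is assumed. We normalize it so that every edge has effective resistance at most one, as holds in every unweighted graph. From $O(k^2\delta^{-2}\log p)$ observations, a semidefinite program returns a graph that reproduces every cut of weight at most $k$ within a factor $1+\delta$ and gives every heavier cut weight at least $k/(1+\delta)$. Partitioning algorithms designed for known graphs can therefore be run on it. With unlimited computing time, $O(k\delta^{-2}\log p)$ observations suffice, and this order is necessary when $k\ge4$, $\delta\le1/6$ and $k/\delta\le p^{1/3}$. Under the bipartite planted clique conjecture, the exponent $2$ of $k$ cannot be lowered in polynomial time for weighted graphs. The program extends, with constant distortion and additional logarithmic factors, to non-Gaussian fields whose unknown even edge potentials have curvature comparable to the edge weights.
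\end{abstract}

\section{Introduction}

Dependent variables are often grouped by partitioning a graph so that little edge weight runs between the groups. For an observed graph this is a classical algorithmic problem. In a graphical model the graph is hidden. We see only $n$ independent copies of the $p$ variables at its vertices, and $n$ may be far smaller than $p$.

\citet{bab} treat this situation in two stages. They estimate a weighted adjacency matrix by Bayesian neighborhood selection and then cluster its Laplacian embedding. One of their criteria for a good clustering is the total edge weight between clusters. Their theory bounds the error in the Laplacian by the Frobenius error in the adjacency matrix, and it assumes that all degrees are at least $(p/\log p)^{1/2}$. Such dense graphs are expensive to learn. For example, deleting one edge from the complete graph changes the model studied below by only $O(p^{-2})$ in Kullback--Leibler divergence. It is natural to ask whether a partition with few edges between its parts can be found long before the graph can be learned.

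Existing results do not settle this question. Guarantees for graph selection deteriorate with the maximum degree and the weakest partial correlation \citep{misra,kelner}. For nonnegative partial correlations, \citet{soloff} obtain consistency without sparsity, but their loss is an average over $p$ directions and does not control an individual cut. \citet{ghosh23} estimate the whole network of a Gaussian free field, and \citet{echave} use spectral sparsification to simplify an estimated network. Direct clustering methods rely on independent blocks \citep{tan,devijver} or on a block model \citep{bunea,schaub}. \citet{liu} and \citet{ma17} allow dense groups and learn the edges between them, but the groups must be given.

In this article we answer the question for models whose precision matrix is a graph Laplacian. These are the Gaussian free fields, which are widely used in spatial statistics and in graph learning \citep{rue,egilmez}. Suppose that every edge has effective resistance at most one. We construct two estimated graphs whose cut weights satisfy, with high probability,
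\begin{align}
\max_S\left|\frac1{\hcut(S)}-\frac1{\cut(S)}\right|&\le C\sqrt{\frac{\log p}{n}},\label{eq:main1}\\
\max_S\left|\frac1{\tcut(S)^{1/2}}-\frac1{\cut(S)^{1/2}}\right|&\le C\sqrt{\frac{\log p}{n}}.\label{eq:main2}
\end{align}
The maxima run over all $2^p-1$ cuts, and $C$ is an absolute constant. The first graph is computed in polynomial time and the second in exponential time. Cuts of weight $k$ are thus resolved by about $k^2\log p$ and $k\log p$ observations, respectively, whatever the rest of the graph looks like. We show that $k\log p$ is necessary for $k$ up to a power of $p$. We also show that, for weighted graphs, the exponent in $k^2$ is necessary in polynomial time under a planted clique conjecture. To our knowledge, these are the first guarantees for partitioning an arbitrary unweighted graph from a number of observations that depends on its size only through $\log p$.

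The main result is \eqref{eq:main1}. It rests on a convex constraint that prevents the estimated graph from placing too much weight on any light cut, although the light cuts are unknown. This constraint does not require normality. We use it to treat a nonparametric class of fields with nonlinear interactions, a direction that \citet{bab} leave open.

Section~\ref{sec:prelim} describes the model and Section~\ref{sec:construct} defines the estimators. Section~\ref{sec:cluster} explains how they are used for clustering. Sections~\ref{sec:consistency} and~\ref{sec:lower} contain the upper and lower bounds, whose proofs are collected in the Appendix.

\section{Inferential problem and preliminaries}
\label{sec:prelim}

\subsection{Laplacian graphical models}

Let $\mcG$ be a connected graph on $V=\{0,1,\ldots,p\}$, $p\ge2$. Each pair $e$ of vertices has a weight $w_e\ge0$, and the edges are the pairs with $w_e>0$. For $x\in\RR^p$ put $x_0=0$. For $e=\{u,v\}$ with $u>v$, define $a_e\in\RR^p$ by $a_e^Tx=x_u-x_v$. The Laplacian of $\mcG$, with the row and column of vertex $0$ removed, is the positive definite matrix
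\[
\Omega=\Omega(w)=\sum_e w_ea_ea_e^T .
\]
Except in Section~\ref{sec:nongauss}, we observe $n$ independent copies of $X\sim\mathrm N(0,\Omega^{-1})$. We write $\Sigma=\Cov(X)$ and call $\xi_e=a_e^TX$ the increment along $e$. The root mean square of a variable over the sample is denoted by $\|\cdot\|_n$. The letters $C,C_0,C_1,c_0$ denote positive absolute constants, and $C$ may change from line to line.

The model contains every diagonally dominant precision matrix with nonpositive off-diagonal entries. The row sums are then the weights of the edges to vertex $0$. It also contains the intrinsic autoregressions, in which only contrasts are defined and any vertex may be labeled $0$. If $d_u$ is the weighted degree of $u$, the partial correlation of $X_u$ and $X_v$ is $w_{uv}/(d_ud_v)^{1/2}$. For a regular graph our weights are therefore proportional to those of \citet{bab}.

\subsection{Cuts and effective resistances}

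For a nonempty proper subset $S\subset V$, let $\partial S$ be the set of pairs with exactly one end in $S$, and let $\cut(S)=\sum_{e\in\partial S}w_e$. Let $x_S\in\{0,1\}^p$ be the indicator of whichever of $S$ and $V\setminus S$ avoids $0$. Then $|a_e^Tx_S|$ is the indicator of $e\in\partial S$, and $\cut(S)=x_S^T\Omega x_S$.

The effective resistance of a pair is $R_e=a_e^T\Omega^{-1}a_e$. In the Gaussian model it equals $\Var(\xi_e)$. We fix the scale by the condition
\begin{equation}
R_e\le1\quad\text{for every edge }e.\tag{R}\label{eq:R}
\end{equation}
Since $R_e\le1/w_e$, all unweighted graphs satisfy \eqref{eq:R}. The condition also permits arbitrarily small weights.

\begin{remark}
If instead $R_e\le r$ on edges, dividing the data by $r^{1/2}$ restores \eqref{eq:R}, and a cut weight $k$ becomes $rk$ in our sample sizes. In the Gaussian model one may always take $r=4\max_e\|\xi_e\|_n^2$, because the events used in the proofs are invariant under rescaling.
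\end{remark}

\begin{remark}
Edges to vertex $0$ count toward a cut, and this cannot be avoided. Let $p$ be even. Compare $\Omega=I$ with the matrix obtained by inserting entries $-\tau$ along a perfect matching between two halves of the variables. For $\tau=(np)^{-1/2}/10$, the two laws of the sample have Kullback--Leibler divergence $-(np/4)\log(1-\tau^2)<1/100$. Yet the total partial correlation between the halves is $0$ in one model and $(p/n)^{1/2}/20$ in the other.
\end{remark}

Our inferential target is a weighted analogue of the connectivity certificates of \citet{ni}. For $k,\lambda\ge1$, we call a graph on $V$ with cut function $\hcut$ a \emph{$(k,\lambda)$-approximation} of $\mcG$ if
\begin{equation}
\begin{aligned}
\hcut(S)&\ge\lambda^{-1}\min\{\cut(S),k\}&&\text{for all }S,\\
\hcut(S)&\le\lambda\,\cut(S)&&\text{whenever }\cut(S)\le k.
\end{aligned}
\label{eq:approx}
\end{equation}
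Its edges need not be edges of $\mcG$.

\section{Construction of the estimated graphs}
\label{sec:construct}

Individual resistances are easy to estimate, but they do not measure cuts. Two vertices joined by one edge are at resistance one, and so are two vertices joined by $k$ disjoint paths of length $k$. We therefore work with the covariances between all the increments.

\medskip
\noindent\underline{A semidefinite program}: The equation $\Omega=\Sigma^{-1}$ is equivalent to the two inequalities
\begin{equation}
\Omega\succeq\Sigma^{-1},\qquad \sum_ew_e(\Sigma a_e)(\Sigma a_e)^T\preceq\Sigma .
\label{eq:two}
\end{equation}
The first is jointly convex in $(w,\Sigma)$, and constraints of this kind are familiar from \citet{gbs} and \citet{hoskins}. It bounds cuts only from below. The second bounds them from above, but it is cubic in $(w,\Sigma)$. Substituting the sample covariance into it would add up the sampling errors of all the edges. Instead, we let each pair $e$ choose its own plausible value of $\Sigma a_e$, and we take the product of that value with the weight as a new variable. This makes the constraint convex.

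Define the candidate pairs by $\mcP=\{e:\|\xi_e\|_n^2\le2\}$, and let $B$ be the matrix with columns $a_e$, $e\in\mcP$. Let $F=(F_1,\ldots,F_M)^T$ be a vector of mean-zero functions of $X$ that includes $F_e=\xi_e$ for $e\in\mcP$. In the Gaussian model $F$ has no other entries. Let $A$ be the covariance matrix of these functions under the model, and let $\hat A$ be the sample average of $FF^T$.

Given $\eps>0$ and $\kappa\ge1$, we look for weights $h_e\ge0$, $e\in\mcP$, an $M\times|\mcP|$ matrix $Z$, and a symmetric $M\times M$ matrix $\Gamma$ such that
\begin{gather}
|\Gamma_{jl}-\hat A_{jl}|\le\eps,\qquad |Z_{je}-h_e\hat A_{je}|\le\eps h_e\qquad\text{for all }j,l,e,\label{eq:box}\\[4pt]
\begin{pmatrix}\kappa\,\Omega(h)&B\\ B^T&\Gamma_{\mcP}\end{pmatrix}\succeq0,\qquad
\begin{pmatrix}\mathrm{diag}(h)&Z^T\\ Z&\Gamma\end{pmatrix}\succeq0 .\label{eq:lmi}
\end{gather}
Here $\Gamma_\mcP$ is the block of $\Gamma$ indexed by the increments, and $\kappa=1$ in the Gaussian model. The estimate $\hat\mcG$ is the graph with weights $h$ at any feasible point. We denote its cut function by $\hcut$.

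\medskip
\noindent\underline{An estimator for one cut at a time}: By the Cauchy--Schwarz inequality, $\cut(S)^{-1/2}$ is the smallest standard deviation of $b^TX$ subject to $b^Tx_S=1$. For $\gamma>0$, its penalized sample version is
\begin{equation}
\hat\sigma(S)=\min\Big\{\Big\|\sum_et_e\xi_e\Big\|_n+2\gamma\sum_e|t_e|\,\|\xi_e\|_n\ :\ \sum_et_e\,a_e^Tx_S=1\Big\},
\label{eq:sigma}
\end{equation}
where the sums run over all pairs. This convex program is a form of the square-root lasso \citep{bcw}. The idea of estimating $\Sigma^{-1}x$ without estimating $\Sigma^{-1}$ appears in \citet{cailiu}. We let $\tilde\mcG$ be any graph whose cut function satisfies
\begin{equation}
\tcut(S)^{-1/2}\le\hat\sigma(S)\le\tcut(S)^{-1/2}+4\gamma\qquad\text{for all }S.
\label{eq:lp}
\end{equation}
These conditions amount to exponentially many linear inequalities in the weights.

\section{Graph clustering using approximate cuts}
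\label{sec:cluster}

Fix any family of partitions $\mcC=(C_1,\ldots,C_K)$ of $V$, where $K\ge2$ may vary within the family. Let $\Phi(\mcC)$ be a cost that is nondecreasing and positively homogeneous of degree one in $(\cut(C_1),\ldots,\cut(C_K))$. We scale it so that $\Phi(\mcC)\ge\max_j\cut(C_j)$ in every graph. Examples are the total weight between clusters, the largest cluster boundary, and the ratio cut $|V|\sum_j\cut(C_j)/|C_j|$. Let $\Phi^*$ be the smallest cost in $\mcG$ over the family.

\begin{proposition}
\label{prop:transfer}
Let $\mcG'$ be a $(k,\lambda)$-approximation of $\mcG$.
\begin{enumerate}
\item Suppose that $\mcC'$ minimizes the cost in $\mcG'$ within a factor $\alpha\ge1$, and that $k>\alpha\lambda^2\Phi^*$. Then the cost of $\mcC'$ in $\mcG$ is at most $\alpha\lambda^2\Phi^*$.
\item Suppose that a partition has $\cut(C_j)\le b<k/\lambda^2$ for all $j$, and that every set which splits one of its clusters has cut weight at least $k$. Then two vertices lie in different clusters if and only if a cut of weight at most $\lambda b$ separates them in $\mcG'$.
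\end{enumerate}
\end{proposition}

\begin{proof}
The clusters of an optimal partition have cut weight at most $\Phi^*<k$. Hence the cost of $\mcC'$ in $\mcG'$ is at most $\alpha\lambda\Phi^*<k/\lambda$. By \eqref{eq:approx}, each cluster of $\mcC'$ then has true cut weight below $k$, and so at most $\lambda$ times its weight in $\mcG'$. This proves the first part. For the second, $C_j$ has weight at most $\lambda b$ in $\mcG'$, while a set that splits a cluster has weight at least $k/\lambda>\lambda b$.
\end{proof}

In the second case, maximum flow computations recover both the clusters and their number.

\section{Consistency of the estimated cuts}
\label{sec:consistency}

\subsection{Bounds for the semidefinite program}

\begin{theorem}
\label{thm:sdp}
Let $X\sim\mathrm N(0,\Omega^{-1})$, let $\mcG$ satisfy \eqref{eq:R}, and let $n\ge C\log p$. Take $\kappa=1$ and $\eps=10C_0(\log p/n)^{1/2}$. With probability at least $1-1/p$, the program \eqref{eq:box}--\eqref{eq:lmi} is feasible, a feasible point can be found in time polynomial in $p$ and $n$, and every feasible point satisfies
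\[
\max_S\left|\frac1{\hcut(S)}-\frac1{\cut(S)}\right|\le6\eps .
\]
On this event, $\hat\mcG$ is a $(k,1+\delta)$-approximation for all $k\ge1$ and $0<\delta\le1$ such that $n\ge Ck^2\delta^{-2}\log p$.
\end{theorem}

\begin{remark}
The program does not use $k$ or $\delta$. The bound gives simultaneous confidence intervals for all cuts, which remain valid for clusters selected from the same data. For an unweighted graph and $n\ge Ck^4\log p$, rounding $\hcut$ identifies exactly which cuts have at most $k$ edges and how many edges each has.
\end{remark}

\subsection{Bounds at the optimal sample size}

The accuracy of \eqref{eq:sigma} depends on the scale-free quantity $\ell(S)=\sum_{e\in\partial S}w_eR_e$. We always have $\ell(S)\le\mathrm{tr}(\Omega\Omega^{-1})=p$, and under \eqref{eq:R} we have $\ell(S)\le\cut(S)$.

\begin{theorem}
\label{thm:stat}
Let $X\sim\mathrm N(0,\Omega^{-1})$ for any connected weighted graph, and suppose that $\gamma=C_1(\log p/n)^{1/2}\le1/2$. With probability at least $1-1/p$,
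\[
\frac{\cut(S)}{\{1+4\gamma\,\ell(S)^{1/2}\}^2}\le\hat\sigma(S)^{-2}\le\cut(S)\qquad\text{for all }S.
\]
If \eqref{eq:R} holds, then on the same event $\tilde\mcG$ exists and
\[
\max_S\big|\tcut(S)^{-1/2}-\cut(S)^{-1/2}\big|\le4\gamma .
\]
It is then a $(k,1+\delta)$-approximation for all $k\ge1$ and $0<\delta\le1$ such that $n\ge Ck\delta^{-2}\log p$.
\end{theorem}

We now combine the two theorems with Proposition~\ref{prop:transfer}. A bisection is a partition of $V$ into two sets of equal size. For a known weighted graph, the minimum bisection can be approximated within a factor $O(\log p)$ in polynomial time \citep{racke}.

\begin{corollary}
\label{cor:cluster}
Consider the Gaussian model under \eqref{eq:R}, and let $b\ge1$ and $0<\delta\le1$. Each of the following holds with probability at least $1-1/p$.
\begin{enumerate}
\item For any cost in Section~\ref{sec:cluster} with $\Phi^*\le b$, a partition of cost at most $(1+\delta)\Phi^*$ can be found from $Cb\delta^{-2}\log p$ observations.
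\item If some bisection has weight at most $b$, a bisection within a factor $O(\log p)$ of the minimum can be found in polynomial time from $Cb^2\log^3p$ observations.
\item Suppose that each cluster of a partition has cut weight at most $b$, and that every set splitting a cluster has cut weight at least $2b$. Given $b$, the partition can be recovered exactly in polynomial time from $Cb^2\log p$ observations.
\end{enumerate}
\end{corollary}

\subsection{Nonlinear interactions}
\label{sec:nongauss}

Now let $X$ have density proportional to $e^{-U(x)}$, where
\begin{equation}
U(x)=\sum_eU_e(a_e^Tx),\qquad U_e\in C^2(\RR)\text{ is even},\qquad w_e\le U_e''\le\kappa w_e .
\label{eq:field}
\end{equation}
The potentials $U_e$ are unknown and may differ from edge to edge. Only $\kappa$ is known. The Gaussian model is the case $\kappa=1$. In general, the zeros of $\Sigma^{-1}$ no longer describe the graph.

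We use the same program, but add to $F$ the variables $g_j(\xi_e)$ for $e\in\mcP$ and $0\le j<J$, where
\[
g_j(y)=\mathrm{sign}(y)\min\{(|y|/\Delta-j)_+,\,1\}.
\]
The tuning constants are
\[
\Delta=\frac1{40\kappa k},\qquad J=\Big\lceil\frac2\Delta\sqrt{\log(2/\Delta)}\Big\rceil,\qquad T=J\Delta,\qquad\eps=\frac1{20\kappa T^2k}.
\]

\begin{theorem}
\label{thm:field}
Assume \eqref{eq:field} and \eqref{eq:R}. Let $k\ge1$ and $n\ge C\kappa^4k^2\log^3(\kappa kp)$. With probability at least $1-1/p$, a feasible point of \eqref{eq:box}--\eqref{eq:lmi} can be found in time polynomial in $p$ and $n$, and every feasible point gives a $(k,2\kappa)$-approximation of $\mcG$.
\end{theorem}

\section{Optimality of the sample sizes}
\label{sec:lower}

\subsection{Statistical lower bounds}

The first part of the next theorem matches Theorem~\ref{thm:stat} in $k$, $\delta$ and $p$, even for a single given cut. The second part shows that $k\log p$ observations are needed for clustering itself, even for unweighted graphs and a very poor approximation ratio.

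\begin{theorem}
\label{thm:lower}
In the Gaussian model, the following hold for all sufficiently large $p$.
\begin{enumerate}
\item Let $k\ge4$, $0<\delta\le1/6$, $k/\delta\le p^{1/3}$ and $n\le c_0k\delta^{-2}\log p$. No estimator of $\cut(\{1\})$ has relative error at most $\delta$ with probability at least $2/3$ for every graph that satisfies \eqref{eq:R} and $\cut(\{1\})\le k$.
\item Let $p$ be odd, let $k$ be even with $2\le k\le p^{1/2}$, and let $n\le c_0k\log p$. For every procedure that returns a bisection, there is an unweighted graph with a bisection of weight $k$ on which the returned bisection has weight above $p^{3/4}$ with probability at least $0.9$.
\end{enumerate}
\end{theorem}

\subsection{A computational lower bound}

In the bipartite planted clique problem one observes an $N_1\times N_2$ binary matrix. Under the null hypothesis its entries are independent fair bits. Under the alternative, a uniformly chosen $s_1\times s_2$ submatrix is overwritten with ones. The \emph{bipartite planted clique conjecture} \citep{bb20} concerns polynomially related $N_1,N_2$ with $s_1=o(N_1^{1/2})$ and $s_2=o(N_2^{1/2})$. It asserts that no randomized polynomial-time test then has both error probabilities tending to zero. As is usual in such reductions, we allow algorithms to sample from explicit continuous distributions.

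\begin{theorem}
\label{thm:hard}
Assume the bipartite planted clique conjecture, and fix $0<\zeta<1$ and $a\ge1$. Consider the weighted graphs that satisfy \eqref{eq:R}, have at most $k^{3a+4}$ vertices, and have a bisection of weight at most $k$. No randomized polynomial-time algorithm, given $\lfloor k^{2-\zeta}\rfloor$ Gaussian observations, returns a bisection of weight at most $k^a$ with probability at least $2/3$ for all large $k$ and all such graphs.
\end{theorem}

On these graphs, Corollary~\ref{cor:cluster} gives a bisection of weight $O(k)$ from $O(k\log k)$ observations. It gives one of weight $O(k\log k)$ in polynomial time from $O(k^2\log^3k)$ observations. The latter uses only a $(Ck\log k,2)$-approximation, so under the conjecture the exponent of $k$ in Theorem~\ref{thm:sdp} is optimal.

The obstruction is the one found by \citet{br} for sparse principal components. Our proof uses the Gaussianization of \citet{mawu} and the random rotation of \citet{bbh}, and adds an embedding into minimum bisection.

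\section{Summary and discussion}

In a Laplacian graphical model normalized by \eqref{eq:R}, the sample size needed for clustering is governed by the weight of the cluster boundaries. The dimension enters through a logarithm, and the degrees, cluster sizes and eigengaps do not enter. The two-stage strategy of estimating a graph and then partitioning it is therefore valid for dense graphs with $p\gg n$, provided that the boundaries are light and the first stage is designed to preserve cuts.

Our results do not cover general signed precision matrices, and they concern cut objectives rather than Laplacian eigenvectors. In the Gaussian case the semidefinite program has matrices of order up to $p^2$, and we have not studied it numerically. The hard instances of Theorem~\ref{thm:hard} are weighted, so it remains open whether unweighted graphs can be clustered efficiently from about $k\log p$ observations. We also do not know whether some posterior distribution over graphs attains \eqref{eq:main2}.

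\appendix

\section{Proofs and auxiliary results}

The first three lemmas concern the model \eqref{eq:field} under \eqref{eq:R}. The Gaussian case corresponds to $\kappa=1$ and $J=0$. All entries of $F$ have mean zero, since they are odd functions of the symmetric vector $X$.

We begin with some standard facts. We have $\Omega\preceq\nabla^2U\preceq\kappa\Omega$. The Bakry--\'Emery criterion and Herbst's argument \citep[Chapter~5]{bgl} give
\begin{equation}
\E\exp(b^TX)\le\exp(b^T\Omega^{-1}b/2),\qquad b\in\RR^p .
\label{eq:subg}
\end{equation}
Integration by parts gives
\begin{equation}
\E\{\nabla U(X)X^T\}=I,\qquad\E\{\nabla U(X)\nabla U(X)^T\}=\E\nabla^2U(X)\preceq\kappa\Omega .
\label{eq:stein}
\end{equation}
Expanding \eqref{eq:subg} at $b=0$ and applying the Cauchy--Schwarz inequality to \eqref{eq:stein}, we obtain
\begin{equation}
\Sigma\preceq\Omega^{-1}\preceq\kappa\Sigma .
\label{eq:sandwich}
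\end{equation}

\begin{lemma}
\label{lem:conc}
Let $\eta=C_0\kappa[\log\{p(J+1)\}/n]^{1/2}$, and suppose that $10\eta\le\eps\le1$. With probability at least $1-1/p$,
\begin{equation}
\mcP\text{ contains every edge},\qquad\max_jA_{jj}\le4,\qquad\max_{j,l}|\hat A_{jl}-A_{jl}|\le\eps/2 .
\label{eq:event}
\end{equation}
This remains true if the entries of $\hat A$ are rounded with error at most $\eps/10$.
\end{lemma}

\begin{proof}
Consider the variables $\xi_e/\Var(\xi_e)^{1/2}$ and $g_j(\xi_e)$, over all pairs $e$. There are at most $p^2(J+1)$ of them. By \eqref{eq:subg} and \eqref{eq:sandwich}, each has sub-Gaussian norm at most $C\kappa^{1/2}$. Bernstein's inequality and a union bound show that, with probability at least $1-1/p$, the sample mean of every product of two of them is within $\eta$ of its expectation.

On this event $\|\xi_e\|_n^2/\Var(\xi_e)\in[1/2,3/2]$ for all $e$. An edge has $\Var(\xi_e)\le R_e\le1$, so it belongs to $\mcP$. Every $e\in\mcP$ has $\Var(\xi_e)\le4$, and $|g_j|\le1$. Hence $|\hat A_{jl}-A_{jl}|\le4\eta\le0.4\eps$.
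\end{proof}

The next two lemmas are deterministic. In them, variances and covariances refer to a new copy of $X$, with $\mcP$ held fixed.

\begin{lemma}
\label{lem:feas}
Under \eqref{eq:event}, the program \eqref{eq:box}--\eqref{eq:lmi} is feasible, and a feasible point can be found in time polynomial in $p$, $M$, $\kappa$ and $1/\eps$.
\end{lemma}

\begin{proof}
Let $A_e$ be the column of $A$ indexed by $e\in\mcP$. For $t\in\RR^M$ put $\mu=\Cov(X,t^TF)$, so that $t^TA_e=a_e^T\mu$. By \eqref{eq:sandwich},
\[
\sum_ew_e(t^TA_e)^2=\mu^T\Omega\mu\le\mu^T\Sigma^{-1}\mu\le\Var(t^TF).
\]
The last step holds because $\mu^T\Sigma^{-1}\mu$ is the variance of the linear projection of $t^TF$ on $X$. Thus
\begin{equation}
\sum_ew_eA_eA_e^T\preceq A .
\label{eq:bessel}
\end{equation}

We now construct a strictly feasible point. Put $m=|\mcP|$, $\beta=\eps/8$, $W=m^2/\beta$ and $\nu=\beta/(16mM)$, and set
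\[
h_e=\min(w_e,W)+\nu,\qquad Z_{je}=h_eA_{je},\qquad\Gamma=A+2\beta I .
\]
The two sets of constraints in \eqref{eq:box} hold with slack at least $\eps/4$ and $\nu\eps/2$, respectively. Since $\|A_e\|_2^2\le16M$, inequality \eqref{eq:bessel} gives
\begin{equation}
\Gamma-Z\,\mathrm{diag}(h)^{-1}Z^T=\Gamma-\sum_eh_eA_eA_e^T\succeq\beta I .
\label{eq:schur1}
\end{equation}

For the other matrix inequality we use Thomson's principle,
\[
b^T\Omega(h)^{-1}b=\min\Big\{\sum_ef_e^2/h_e:Bf=b\Big\}.
\]
Let $b=Bt$ with $t\in\RR^m$, and let $f_e=w_ea_e^T\Omega^{-1}b$ be the corresponding electrical flow in $\mcG$. A unit current between two vertices sends at most one unit through any edge, so $|f_e|\le\|t\|_1$. On edges, $1/h_e\le1/w_e+1/W$. Therefore
\[
b^T\Omega(h)^{-1}b\le b^T\Omega^{-1}b+m\|t\|_1^2/W\le\kappa\,t^TA_\mcP t+\beta\|t\|_2^2 ,
\]
where $A_\mcP=B^T\Sigma B$. It follows that
\begin{equation}
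\Gamma_\mcP-B^T\{\kappa\Omega(h)\}^{-1}B\succeq\beta I .
\label{eq:schur2}
\end{equation}

We also have $\mathrm{diag}(h)\succeq\nu I$, and $\Omega(h)\succeq\nu p^{-2}I$ because $\mcP$ contains a spanning tree. Thus both matrices in \eqref{eq:lmi} have polynomially bounded entries, and their upper left blocks and their Schur complements \eqref{eq:schur1}--\eqref{eq:schur2} have inverse-polynomial lower bounds. By the block inversion formula, their smallest eigenvalues have inverse-polynomial lower bounds too. The feasible set therefore contains a ball of known inverse-polynomial radius inside a known box of polynomial size. The ellipsoid method finds a point of such a set in polynomial time \citep{gls}.
\end{proof}

\begin{lemma}
\label{lem:key}
Under \eqref{eq:event}, every feasible point satisfies
\begin{equation}
\kappa\,\hcut(S)\ge\frac{\cut(S)}{1+2\eps\,\cut(S)}\qquad\text{for all }S,
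\label{eq:low}
\end{equation}
and, for all $t\in\RR^M$,
\begin{equation}
\sum_{e\in\mcP}h_e\big\{|\Cov(\xi_e,t^TF)|-2\eps\|t\|_1\big\}_+^2\le\Var(t^TF)+2\eps\|t\|_1^2 .
\label{eq:up}
\end{equation}
\end{lemma}

\begin{proof}
Let $Z_e$ be the column of $Z$ indexed by $e$. By \eqref{eq:box} and \eqref{eq:event}, for every $t$,
\begin{equation}
t^T\Gamma t\le\Var(t^TF)+2\eps\|t\|_1^2,\qquad|t^TZ_e-h_e\Cov(\xi_e,t^TF)|\le2\eps h_e\|t\|_1 .
\label{eq:holder}
\end{equation}
The second inequality in \eqref{eq:lmi} implies $\sum_{e:h_e>0}(t^TZ_e)^2/h_e\le t^T\Gamma t$. Together with \eqref{eq:holder}, this proves \eqref{eq:up}.

Next write $x=x_S$ and $c=\cut(S)$. Take $t_e=w_ea_e^Tx$ on the increments, and let the other entries of $t$ be zero. Then $\|t\|_1=c$ and $\sum_et_ea_e=\Omega x$. Moreover $\Var(t^TF)=x^T\Omega\Sigma\Omega x\le c$ by \eqref{eq:sandwich}. The first inequality in \eqref{eq:lmi} gives
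\[
c^2=\Big(x^T\sum_et_ea_e\Big)^2\le\kappa\,x^T\Omega(h)x\cdot t^T\Gamma t\le\kappa\,\hcut(S)\,(c+2\eps c^2),
\]
which is \eqref{eq:low}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:sdp}]
We work on the event \eqref{eq:event}. Lemma~\ref{lem:feas} gives feasibility and the running time. Fix $S$ and write $x=x_S$, $c=\cut(S)$, $\hat c=\hcut(S)$ and $\theta=2\eps c$. By \eqref{eq:low}, $1/\hat c\le1/c+2\eps$.

For the reverse bound, take $t_e=w_ea_e^Tx$ again, so that $t^TF=x^T\Omega X$ and $\|t\|_1=c$. Since $\Sigma=\Omega^{-1}$, we have $\Var(t^TF)=c$ and
\[
\Cov(\xi_e,t^TF)=a_e^T\Sigma\Omega x=a_e^Tx .
\]
This covariance is $\pm1$ for every pair in $\partial S$, whether or not the pair is an edge of $\mcG$. Hence \eqref{eq:up} yields $\hat c\,(1-\theta)_+^2\le c(1+\theta)$. As $(1-\theta)_+^2\ge(1-3\theta)(1+\theta)$, we conclude that $1/\hat c\ge(1-3\theta)/c=1/c-6\eps$.

Finally, suppose that $6\eps\le\delta/(2k)$. Then $\hat c\ge\min(c,k)/(1+\delta/2)$ for every cut, and $\hat c\le c/(1-\delta/2)\le(1+\delta)c$ when $c\le k$.
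\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:stat}]
We use the matrix deviation inequality \citep{liaw}. Let $N$ be an $n\times p$ standard Gaussian matrix, let $g\sim\mathrm N(0,I_p)$, and let $\mathcal K$ be a symmetric subset of the unit ball. Then, with probability at least $1-2e^{-u^2}$,
\[
\sup_{y\in\mathcal K}\big|\|Ny\|_2-n^{1/2}\|y\|_2\big|\le C\Big(\E\sup_{y\in\mathcal K}g^Ty+u\Big).
\]
Take $\mathcal K$ to be the convex hull of the unit vectors $\pm R_e^{-1/2}\Sigma^{1/2}a_e$. The expectation is then at most $C(\log p)^{1/2}$. So, with probability at least $1-1/p$, for all $t$ and $b=\sum_et_ea_e$,
\begin{equation}
\Big|\,\Big\|\sum_et_e\xi_e\Big\|_n-(b^T\Sigma b)^{1/2}\Big|\le\gamma\sum_e|t_e|R_e^{1/2}.
\label{eq:dev}
\end{equation}
In particular $\|\xi_e\|_n/R_e^{1/2}\in[1/2,3/2]$. The objective in \eqref{eq:sigma} therefore lies between
\[
(b^T\Sigma b)^{1/2}\qquad\text{and}\qquad(b^T\Sigma b)^{1/2}+4\gamma\sum_e|t_e|R_e^{1/2}.
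\]

Write $c=\cut(S)$. If $b^Tx_S=1$, then $b^T\Sigma b\ge1/c$, so $\hat\sigma(S)\ge c^{-1/2}$. The choice $t_e=w_ea_e^Tx_S/c$ is feasible and has $b^T\Sigma b=1/c$. By the Cauchy--Schwarz inequality it also has $\sum_e|t_e|R_e^{1/2}\le\{\ell(S)/c\}^{1/2}$. This proves the first assertion.

Under \eqref{eq:R} we obtain $c^{-1/2}\le\hat\sigma(S)\le c^{-1/2}+4\gamma$. Thus $\mcG$ itself satisfies \eqref{eq:lp}. For any solution, both $\tcut(S)^{-1/2}$ and $c^{-1/2}$ lie in $[\hat\sigma(S)-4\gamma,\hat\sigma(S)]$. If $4\gamma\le\delta/(4k^{1/2})$, then \eqref{eq:approx} holds with $\lambda=(1-\delta/4)^{-2}\le1+\delta$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:field}]
We have $1\le T^2\le C\log(2\kappa k)$, so the assumed sample size gives $10\eta\le\eps$ in Lemma~\ref{lem:conc}. We work on the event \eqref{eq:event}. Lemma~\ref{lem:feas} gives feasibility and the running time. Since $2\eps k\le0.1$, inequality \eqref{eq:low} gives the first line of \eqref{eq:approx}.

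Now let $x=x_S$ and $c=\cut(S)\le k$. For an edge $e$ put $\psi_e=U_e'/w_e$, which is odd and $\kappa$-Lipschitz. Consider the score
\[
Y=x^T\nabla U(X)=\sum_{e\in\partial S:\,w_e>0}w_e\,(a_e^Tx)\,\psi_e(\xi_e).
\]
By \eqref{eq:stein}, $\Var(Y)\le\kappa c$, and $\Cov(\xi_f,Y)=a_f^Tx$ for every pair $f$.

The piecewise linear interpolant of $\psi_e$ on $[-T,T]$, extended by constants, is
\[
\bar\psi_e=\sum_{j<J}\{\psi_e((j+1)\Delta)-\psi_e(j\Delta)\}\,g_j .
\]
Its coefficients have absolute sum at most $\kappa T$, and $|\psi_e(y)-\bar\psi_e(y)|\le\kappa\Delta+\kappa(|y|-T)_+$. By \eqref{eq:subg} and \eqref{eq:R}, $\Pr(|\xi_e|>y)\le2e^{-y^2/2}$ for $y\ge0$, so
\[
\E(|\xi_e|-T)_+^2\le\int_0^\infty4y\,e^{-(T+y)^2/2}\,dy\le4e^{-T^2/2}\le\Delta^2 .
\]
Replacing each $\psi_e$ by $\bar\psi_e$ in $Y$ therefore produces a variable $t^TF$ with
\[
\|t\|_1\le\kappa Tc,\qquad\{\E(Y-t^TF)^2\}^{1/2}\le2\kappa\Delta c .
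\]

For $f\in\mcP\cap\partial S$ we have $\Var(\xi_f)\le4$, and hence $|\Cov(\xi_f,t^TF)|\ge1-4\kappa\Delta c\ge0.9$. The choices of $\Delta$ and $\eps$ also give
\[
2\eps\|t\|_1\le0.1,\qquad2\eps\|t\|_1^2\le0.1\kappa c,\qquad\Var(t^TF)\le1.05^2\kappa c .
\]
Substituting into \eqref{eq:up} yields $0.64\,\hcut(S)\le1.21\kappa c$. Thus $\hcut(S)\le2\kappa c$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
\emph{Part 1.} Put $b=6\delta\le1$ and $s=\lfloor k/(4b)\rfloor$, so that $k/(8b)\le s\le p^{1/3}$. Let $H\subset\{2,\ldots,p\}$ be empty or of size $s$. Set $b_j=b$ for $j\in H$ and $b_j=0$ otherwise. Let $X_1\sim\mathrm N(0,2/k)$ and, given $X_1$, let $X_j\sim\mathrm N(b_jX_1,1/2)$ independently for $j\ge2$. Then
\[
x^T\Omega x=\Big\{\frac k2-2\sum_jb_j(1-b_j)\Big\}x_1^2+2\sum_jb_j(x_j-x_1)^2+2\sum_j(1-b_j)x_j^2 .
\]
All coefficients are nonnegative, so this is a Laplacian model. The variances of $X_1$, $X_j$ and $X_j-X_1$ are at most one, so \eqref{eq:R} holds. Also $\cut(\{1\})=k/2+2|H|b^2$. This equals $k/2$ when $H$ is empty, and lies in $[(1+3\delta)k/2,\,k]$ otherwise. Since $(1-\delta)(1+3\delta)>1+\delta$, an estimator as in the statement would distinguish $H=\emptyset$ from a uniformly random $H$ of size $s$. The total variation distance between the two laws of the sample would then be at least $1/3$.

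Condition on the vector $y\in\RR^n$ of observations of $X_1$, whose law does not depend on $H$. By Markov's inequality, $\|y\|_2^2\le40n/k$ with probability at least $0.95$. In that case $2b^2\|y\|_2^2\le(\log p)/6$, if $c_0$ is small enough. Let $H'$ be an independent copy of $H$. The conditional likelihood ratio has second moment
\[
\E\exp\big(2b^2\|y\|_2^2\,|H\cap H'|\big)\le\Big(1+\frac{s\,p^{1/6}}{p-1}\Big)^s=1+o(1).
\]
Here we bounded the hypergeometric moment generating function by the binomial one \citep{hoeffding}. The total variation distance is thus at most $0.05+o(1)$, a contradiction.

\emph{Part 2.} Join the hubs $0$ and $1$ by $k$ disjoint paths of length two. Arrange the remaining vertices in $m=(p-1-k)/2$ pairs. In each pair, attach one vertex as a leaf to hub $0$ and the other to hub $1$, choosing the orientation by an independent fair coin. Grouping each hub with its leaves and with half of the path midpoints gives a bisection of weight $k$.

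Let $y\sim\mathrm N(0,2I_n/k)$ be the observations of $X_1$. Given $y$, the observations of a pair are standard Gaussian with mean shifted by $(y,0)$ or $(0,y)$. The Bayes rule for its orientation errs with probability
\[
\pi=\Pr\{\mathrm N(0,1)>\|y\|_2/\sqrt2\}\ge\tfrac14e^{-\|y\|_2^2/2},
\]
independently over the pairs. With probability at least $0.95$ we have $\|y\|_2^2\le40n/k$, and then $\pi\ge p^{-1/5}/4$ for $c_0\le1/100$. The Bayes rule therefore makes more than $p^{3/4}$ errors with probability at least $0.95-o(1)$. The orientations are independent given all the data, so the number of errors of any other rule is stochastically at least as large.

A bisection that keeps the hubs together has weight at least $(p+1)/2$, since every other vertex is adjacent to a hub. A bisection that separates the hubs defines a guess for each pair, namely that its first vertex is attached to the hub on its own side. Each wrong guess contributes a cut edge. Averaging over the orientations gives the required graph.
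\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:hard}]
Let $n=\lfloor k^{2-\zeta}\rfloor$. Consider the planted clique problem with
\[
N_1=\lceil k^{2-\zeta/2}\rceil,\qquad s_1=\lceil k^{1-\zeta/3}\rceil,\qquad s_2=s=\lceil k^{a+1}\rceil,\qquad N_2=s^3 .
\]
These parameters lie in the range of the conjecture. Let $H$ be the set of planted columns. Put $\mu=1/\log k$ and $\rho=\mu^2s_1/N_1$, so that $\rho\to0$ and $k\rho\to\infty$.

\emph{Gaussian observations.} Let $\phi$ be the standard normal density, and let $f$ be the density of $\mathrm N(\mu,1)$ conditioned to lie below $1/(2\mu)$. For large $k$ we have $f\le2\phi$. Replace each one in the matrix by a draw from $f$, and each zero by a draw from $2\phi-f$. A fair bit becomes exactly standard normal. A planted entry becomes $\mathrm N(\mu,1)$, up to a total variation error smaller than every power of $1/k$.

Multiply the matrix on the left by a uniformly random orthogonal matrix. Under the alternative, the result is within $o(1)$ in total variation of $\mu s_1^{1/2}u1_H^T$ plus independent standard Gaussian noise, where $u$ is uniform on the unit sphere of $\RR^{N_1}$. Keep the first $L(n+1)$ rows, where $L=\lceil\log k\rceil$. Any $o(N_1)$ coordinates of $N_1^{1/2}u$ are within $o(1)$ in total variation of independent standard normals \citep{df}. Up to such an error, the retained rows are, given $H$, independent $\mathrm N(0,I+\rho1_H1_H^T)$ vectors. Under the null hypothesis they are independent $\mathrm N(0,I)$ vectors.

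\emph{The graph.} After division by $\sqrt2$, a row has precision matrix
\[
2I-\frac{2\rho}{1+\rho s}1_H1_H^T
\]
under the alternative. This is a Laplacian model in which $H$ is a weighted clique. Each vertex of $H$ is joined to $0$ with weight $2/(1+\rho s)$, and each other vertex is joined to $0$ with weight $2$. Add a path $Q$ on $N_2+1-2s$ new vertices with edge weights $s$, and join one of its ends to $0$ with weight one. The variables on $Q$ are independent of the others, so we can simulate them.

The resulting graph satisfies \eqref{eq:R} and has $2(N_2+1-s)\le k^{3a+4}$ vertices. The set $Q\cup H$ defines a bisection of weight at most $1+2/\rho\le k$.

Consider any bisection of weight at most $k^a<s$. It does not split $Q$. Let $S$ be the set of the $s$ other vertices on the side of $Q$. If $0\in S$, the weight would be at least $2(N_2-2s)>s$. Hence $0\notin S$, and the weight is at least $2|S\setminus H|$. It follows that $|S\cap H|\ge s/2$.

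\emph{The test.} Split the rows into $L$ batches of size $n+1$. In each batch, run the supposed algorithm on the first $n$ rows, scaled and extended as above. If one side of its output consists of $Q$ and a set $S$ of $s$ columns, compute $(1_S^Tz)^2/s$, where $z$ is the unscaled last row. Reject the null hypothesis if one of these statistics exceeds $k^{1/2}$.

Under the null hypothesis each computed statistic is $\chi_1^2$, so the probability of rejection tends to zero. Under the alternative, the algorithm succeeds in some batch with probability at least $1-3^{-L}-o(1)$. In the first such batch, the statistic is a $\chi_1^2$ variable multiplied by
\[
1+\rho|S\cap H|^2/s\ge\rho s/4\ge k .
\]
It exceeds $k^{1/2}$ with probability tending to one. The test runs in polynomial time and both of its error probabilities tend to zero, which contradicts the conjecture.
\end{proof}

\end{document}
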